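# Sharp Limits on the Gain of Logarithmic and Other Diminishing-Return Costs in Gaussian Scale-Mixture Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic cost framework of Sayin, Vanli and Kozat modifies a conventional cost $|e|^a$ by subtracting a concave function of it. We determine how much any such modification can gain when the noise is a Gaussian scale mixture, a class that contains the standard impulsive models. In terms of the usual small-step efficiency, the largest gain for $1/2<a\le 2$ is an explicit constant. It equals $1$ for the least mean square algorithm and $\pi/2$ for the sign algorithm (SA). The exponent $1/2$ is a threshold: costs that are convex in $|e|^a$ and tuned to the noise guarantee a fixed fraction of the Fisher information if and only if $a<1/2$.

We also prove the $\pi/2$ limit for the filter recursion itself, for long filters with independent Gaussian regressors and without small-step approximations. The competitor may use any even convex cost and redesign it at every step with knowledge of the weight error. For white regressors, the SA with a step size chosen from the same information needs at most $\pi/2+o(1)$ times as many samples. When tracking a white random walk with white regressors, the SA with a fixed, noise-independent step size has at most $\pi/2+o(1)$ times the excess mean square error. For correlated data of large effective rank, the tracking result holds for a fourth-moment measure of the error. These comparisons are uniform in the noise law.

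## I. Introduction

The choice of the cost function affects both the speed of an adaptive filter and its sensitivity to impulses. Sayin, Vanli and Kozat [1] replace a conventional cost $F$ by $F-\alpha^{-1}\ln(1+\alpha F)$, and they note that other diminishing-return functions can be used in place of the logarithm. From the least mean square (LMS) algorithm they obtain the least mean logarithmic square (LMLS) algorithm. From the sign algorithm (SA) they obtain the least logarithmic absolute difference (LLAD) algorithm, which outperforms the SA in their impulsive noise experiments. An advertised feature of the construction is that it preserves convexity. We ask how much the best member of this framework can gain over the cost from which it starts.

Without a constraint on the cost, the best small-step nonlinearity is the score of the noise, and the limit is the Fisher information [2]–[4]. Feng, Kao, Xu and Samworth [5] identify the best convex loss for a given noise density and study its efficiency relative to that limit. These results describe the optimum for one noise law. We compare the optimum with the unmodified cost, uniformly over a class of noise laws.

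Uniform efficiency bounds have a long history in nonparametric statistics [6]. In particular, Loh [7] shows that many relative efficiencies are monotone in the heaviness of the tails. The case $a=1$ of our Theorem 1 is close to that work, and we do not claim that inequality alone as new. In adaptive filtering, the SA is known to track about 1 dB worse than the LMS algorithm under Gaussian noise and slow variation [8], [9]. The step size in our Theorem 3 comes from those analyses. They treat particular algorithms under approximations, whereas we need lower bounds for all convex costs at once.

Our main contributions, all for Gaussian scale-mixture noise, are as follows.

1. We find the largest small-step efficiency gain of the framework over $|e|^a$ for every $1/2<a\le2$ (Theorem 1).
2. For long filters with independent white Gaussian regressors, we bound the convergence time of every sequence of even convex costs from below. A variable-step SA is within $\pi/2+o(1)$ of the bound (Theorem 2).
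3. We prove the corresponding tracking result for a fixed-step SA. It concerns the excess mean square error (EMSE) for white data, and a fourth moment for correlated data of large effective rank (Theorem 3).
4. We show that the framework guarantees a fixed fraction of the Fisher information exactly when $a<1/2$, and that this fraction has order $1-2a$ (Theorem 4).

Section II defines the cost classes, and Section III bounds their gain. Section IV treats the transient and tracking performance. Section V compares the classes with the Fisher information. Section VI gives examples, and Section VII concludes. Two longer calculations are in the appendices.

**Notation:** Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. The variables $Z,U,W$ are standard normal, with density $\phi$. We put $\kappa=\sqrt{2/\pi}$. The letter $C$ denotes an absolute constant that may change between occurrences.

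## II. Cost Functions With Diminishing Return

We observe $d_t=\mathbf w_{o,t}^T\mathbf x_t+n_t$, where $\mathbf w_{o,t}\in\mathbb R^p$ and $\mathbf w_{o,t+1}=\mathbf w_{o,t}+\mathbf q_t$. The filter is $\mathbf w_{t+1}=\mathbf w_t+\mathbf x_tg_t(e_t)$, where $g_t$ is the derivative of the cost multiplied by the step size. The weight error $\mathbf v_t=\mathbf w_{o,t}-\mathbf w_t$ obeys

$$\mathbf v_{t+1}=\mathbf v_t-\mathbf x_tg_t(e_t)+\mathbf q_t,\qquad e_t=\mathbf x_t^T\mathbf v_t+n_t. \tag{1}$$

**Noise model:** Throughout, the noise has the law of $n=SZ$, where $S>0$ is independent of $Z$. This covers the Gaussian and Bernoulli–Gaussian models of [1], as well as Laplace, Student, symmetric stable and Middleton class A noise; see [10] for such mixtures.

Let $J=F-D(F)$, where $F=|e|^a$ and $D$ is concave with $D'\le1$. For $e>0$,

$$e^{1-a}J'(e)=a\,(1-D'(e^a)),$$

which is nonnegative and nondecreasing. For $a\ge0$ we therefore define

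$$\mathcal C_a=\{g \text{ odd}:\ e^{1-a}g(e)\text{ is nonnegative and nondecreasing on }(0,\infty)\}.$$

The unmodified cost corresponds to $g_a(e)=|e|^{a-1}\operatorname{sign}(e)$.

**Remark 2.1:** The classes grow as $a$ decreases. The class $\mathcal C_2$ contains the LMS and LMLS nonlinearities. The class $\mathcal C_1$ consists of the derivatives of all even convex costs, including the SA, LLAD and Huber costs. The class $\mathcal C_0$ corresponds to nondecreasing convex functions of $\ln|e|$, such as $\ln(1+\gamma e^2)$. A normalized form of this last cost is discussed in [1, Remark 2.1].

We define

$$h_G=E\big[S^{-1}Z\,g(SZ)\big],\qquad h_U=E[g^2(n)],\qquad \Lambda(g)=\frac{h_G^2}{h_U},$$

where the *efficiency* $\Lambda$ is considered only when $0<h_U<\infty$. For smooth $g$ of moderate growth, Gaussian integration by parts gives $h_G=E[g'(n)]$.

**Remark 2.2:** In the standard small-step analysis [2], [3], the nonlinearity $\mu g$ has local convergence rate proportional to $\mu h_G$ and steady-state EMSE proportional to $\mu h_U/h_G$. At equal local rate, the EMSE is thus proportional to $1/\Lambda(g)$. Theorems 1 and 4 are exact statements about $\Lambda$. Theorems 2 and 3 concern (1) directly and do not use this interpretation.

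## III. The Largest Possible Gain

**Theorem 1:** *Let $1/2<a\le2$, and suppose that $E[S^{a-2}]$ and $E[S^{2a-2}]$ are finite. Every $g\in\mathcal C_a$ satisfies*

$$\Lambda(g)\le\frac{(E[S^{a-2}])^2}{E[S^{2a-2}]}=K_a\,\Lambda(g_a),\qquad K_a=\frac{\sqrt\pi\,\Gamma(a-\frac12)}{2\,\Gamma(\frac{a+1}2)^2}. \tag{2}$$

*Equality holds for Gaussian noise and $g(e)=e$.*

*Proof:* Put

$$u(s)=s^{1-a}E[Zg(sZ)]=E\big[|Z|^a\,(s|Z|)^{1-a}g(s|Z|)\big].$$

This function is nondecreasing because $g\in\mathcal C_a$. By the Cauchy–Schwarz inequality, $s^{2a-2}u(s)^2\le E[g^2(sZ)]$.

Let $A=E[S^{2a-2}]$, and let $E_*$ denote expectation after reweighting the law of $S$ by $S^{2a-2}/A$. Then $E_*[u^2]\le h_U/A$. Since $S^{-a}$ is decreasing, Chebyshev's association inequality [11] gives

$$h_G=A\,E_*[S^{-a}u]\le A\,E_*[S^{-a}]\,E_*[u]\le E[S^{a-2}]\sqrt{h_U/A}.$$

This is the inequality in (2).

For $g_a$ we have $h_G=E|Z|^a\,E[S^{a-2}]$ and $h_U=A\,E|Z|^{2a-2}$. The equality in (2) follows from $E|Z|^s=2^{s/2}\Gamma(\frac{s+1}2)/\sqrt\pi$. Finally, $g(e)=e$ belongs to $\mathcal C_a$ for $a\le2$, and for $S=\sigma$ both sides of (2) equal $\sigma^{-2}$. $\square$

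**Remark 3.1:** Since $K_2=1$, no diminishing-return modification of the square cost is more efficient than the LMS algorithm in any finite-variance noise of this class. Since $K_1=\pi/2$, no even convex cost gains more than 1.96 dB over the SA. The constant $K_a$ diverges as $a\downarrow1/2$.

**Remark 3.2:** When a Gaussian background is disturbed only by rare impulses, the Fisher information already gives a bound close to $\pi/2$. Over the whole noise class it gives no finite bound, as Theorem 4 will show. The uniform limit is a consequence of convexity.

## IV. Performance Analysis

We now study (1) under the following assumptions.

*Assumption 1:* The variables $\mathbf x_t\sim N(0,\mathbf R)$, $\mathbf q_t\sim N(0,\mathbf Q)$ and $n_t$ are mutually independent and i.i.d. in time. The matrix $\mathbf R$ is positive definite, and $\mathbf v_0\ne0$ is deterministic.

*Assumption 2:* Each $g_t$ belongs to $\mathcal C_1$. It may depend measurably on the model and on the whole past, including $\mathbf v_t$.

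We call such an algorithm a *convex filter*. Step sizes and design parameters computed from the past are allowed. Normalization by the current $\|\mathbf x_t\|$ is not covered. We impose no moment condition on $S$.

Let $\zeta_t=\mathbf v_t^T\mathbf R\mathbf v_t$, so that $E[\zeta_t]$ is the EMSE at time $t$. The noise enters our bounds only through

$$\Phi(\zeta)=E\left[\frac{\zeta}{\sqrt{S^2+\zeta}}\right].$$

This function has three properties.

- **(P1)** $\Phi$ increases from $0$ to $\infty$, $\Phi(\zeta)/\zeta$ is nonincreasing, and $\Phi(\zeta)^2/\zeta$ is nondecreasing and at most $1$. Hence $\frac12\le\zeta\Phi'/\Phi\le1$ and $(\Phi^2)'\le2$.
- **(P2)** The functions $y^2\Phi(1/y)^2$ and $\Phi(\sqrt y)^2$ are concave.
- **(P3)** The functions $\Phi(y)^2$ and $y\Phi(\sqrt y)$ are convex.

Property (P1) is immediate. For (P2), apply the increasing concave functional $X\mapsto(E\sqrt X)^2$ to the concave functions $y/(1+S^2y)$ and $y/(S^2+\sqrt y)$.

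For (P3), $\Phi(y)^2$ is an average of functions $y^2/\sqrt{(s_1^2+y)(s_2^2+y)}$. Each is a square divided by a positive concave function, so it is convex. The derivative of $y\Phi(\sqrt y)$ is $\Phi(\zeta)+\zeta\Phi'(\zeta)/2$ at $\zeta=\sqrt y$. It increases because

$$(\zeta\Phi')'=E\left[\frac{S^4+S^2\zeta/2+\zeta^2/4}{(S^2+\zeta)^{5/2}}\right]>0.$$

**Lemma 1:** *Fix $\mathbf v\neq0$, and put $\zeta=\mathbf v^T\mathbf R\mathbf v$ and $e=\mathbf x^T\mathbf v+n$. If $g\in\mathcal C_1$ and $N^2=E[g^2(e)]<\infty$, then*

$$E[\mathbf x^T\mathbf v\,g(e)]\le\Phi(\zeta)N,\qquad E[\|\mathbf x\|^2g^2(e)]\ge(\operatorname{Tr}\mathbf R-\|\mathbf R\|)N^2. \tag{3}$$

*Moreover,*

$$E[\mathbf x\operatorname{sign}(e)]=\kappa\,\frac{\Phi(\zeta)}{\zeta}\,\mathbf R\mathbf v. \tag{4}$$

*Proof:* Write $\mathbf x^T\mathbf v=\sqrt\zeta Z$ and $\beta=\zeta/(S^2+\zeta)$. Gaussian conditioning given $S$ yields

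$$e=\sqrt{S^2+\zeta}\;U,\qquad Z=\sqrt\beta\,U+\sqrt{1-\beta}\,W, \tag{5}$$

with $S,U,W$ independent. Thus $e$ is again a scale mixture, and

$$E[\mathbf x^T\mathbf v\,g(e)]=\zeta\,E\big[(S^2+\zeta)^{-1/2}Ug(e)\big].$$

Theorem 1 with $a=1$ bounds this by $\Phi(\zeta)N$. For $g=\operatorname{sign}$ it equals $\kappa\Phi(\zeta)$.

Next, $\mathbf x=\mathbf R\mathbf vZ/\sqrt\zeta+\mathbf x^\perp$, where $\mathbf x^\perp$ is centered and independent of $(Z,n)$. This gives (4). It also gives the second bound in (3), since

$$E\|\mathbf x^\perp\|^2=\operatorname{Tr}\mathbf R-\mathbf v^T\mathbf R^2\mathbf v/\zeta\ge\operatorname{Tr}\mathbf R-\|\mathbf R\|. \qquad\square$$

### A. Transient Analysis

Lemma 1 bounds the conditional decrease of the error by a multiple of $\Phi(\zeta_t)^2$. This function is convex, so we cannot replace $\zeta_t$ by its mean: a filter might profit from fluctuations of its own error. We therefore follow $E[1/\zeta_t]$, for which (P2) gives Jensen's inequality in the required direction.

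**Lemma 2:** *There are absolute constants $p_0$ and $C$ with the following property. Let $\mathbf R=\mathbf I$, $p\ge p_0$, $\zeta=\|\mathbf v\|^2>0$ and $c_p=(1+Cp^{-1/2})/p$. Every $g\in\mathcal C_1$ satisfies*

$$E\big[\|\mathbf v-\mathbf xg(e)\|^{-2}\big]\le\frac1\zeta+c_p\frac{\Phi(\zeta)^2}{\zeta^2}. \tag{6}$$

*If $g$ is a multiple of the sign function, $c_p$ may be replaced by $\kappa^2c_p$.*

The proof is in Appendix A. We take $p_0$ large enough that $c_p\le1/2$. Define

$$\tau(\varepsilon)=\int_\varepsilon^{\zeta_0}\frac{d\zeta}{\Phi(\zeta)^2}.$$

**Theorem 2:** *Let Assumption 1 hold with $\mathbf R=\mathbf I$ and $\mathbf Q=0$, and let $0<\varepsilon<\zeta_0$.*

*(i) If $p\ge p_0$, a convex filter can have $E[\zeta_t]\le\varepsilon$ only if*

$$t\ge\frac{p\,\tau(\varepsilon)}{1+Cp^{-1/2}}.$$

*(ii) If $p\ge2$, the SA with step size $\mu_t=\kappa\Phi(\zeta_t)/p$ has $E[\zeta_t]\le\varepsilon$ for all $t\ge\frac\pi2\,p\,\tau(\varepsilon)$.*

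*(iii) If $p\ge2$, a deterministic SA schedule, depending only on $p$, $\zeta_0$ and the noise law, has $E[\zeta_t]\le\varepsilon+5\zeta_0/\sqrt p$ for the same $t$.*

*Proof:* (i) Let $z_t=1/E[1/\zeta_t]$, so that $z_t\le E[\zeta_t]$. Lemma 2 and (P2) give

$$z_{t+1}^{-1}-z_t^{-1}\le c_p\Phi(z_t)^2/z_t^2. \tag{7}$$

Suppose that $z_{t+1}<z_t$. Since $\Phi(\zeta)\ge\zeta\Phi(z_t)/z_t$ for $\zeta\le z_t$,

$$\tau(z_{t+1})-\tau(z_t)\le\frac{z_t^2}{\Phi(z_t)^2}\int_{z_{t+1}}^{z_t}\frac{d\zeta}{\zeta^2}\le c_p.$$

Otherwise the increment is nonpositive. Hence $E[\zeta_t]\le\varepsilon$ implies $\tau(\varepsilon)\le\tau(z_t)\le c_pt$.

(ii) By (4), the conditional mean of $\zeta_{t+1}$ is $\zeta_t-2\kappa\mu_t\Phi(\zeta_t)+p\mu_t^2$. With the stated step size this equals $\Psi(\zeta_t)$, where $\Psi(z)=z-\kappa^2\Phi(z)^2/p$. By (P1) and (P3), $\Psi$ is increasing and concave.

Now let $z_0=\zeta_0$ and $z_{t+1}=\Psi(z_t)$. Jensen's inequality gives $E[\zeta_t]\le z_t$. Also,

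$$\tau(z_{t+1})-\tau(z_t)\ge\frac{z_t-z_{t+1}}{\Phi(z_t)^2}=\frac{\kappa^2}p.$$

Thus $z_t\le\varepsilon$ for the stated $t$.

(iii) Use $\mu_t=\kappa\Phi(z_t)/p$ with the sequence from (ii). Then $p\mu_t^2=z_t-z_{t+1}$, so $p\sum_t\mu_t^2\le\zeta_0$ and $E[\zeta_t]\le2\zeta_0$.

Put $D_t=\zeta_t-z_t$. The conditional mean of $D_{t+1}$ is $D_t-2\kappa\mu_t(\Phi(\zeta_t)-\Phi(z_t))$. By (P1), the difference quotient of $\Phi$ here lies in $[0,\Phi(z_t)/z_t]$, and $2\kappa\mu_t\Phi(z_t)/z_t\le1$. The conditional mean therefore has absolute value at most $|D_t|$.

The conditional variance is at most $8\mu_t^2\zeta_t+4p\mu_t^4$. Summing gives $E[D_t^2]\le20\zeta_0\sum_t\mu_t^2\le20\zeta_0^2/p$, which proves the claim. $\square$

**Remark 4.1:** Theorem 2 does not say that a fixed-step SA keeps up with the LLAD algorithm from a distant starting point. It says that, for long filters with white regressors, any speed advantage beyond $\pi/2$ can be reproduced by varying the step size of the SA.

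### B. Tracking Performance

Let $\mathbf Q\ne0$, and define $\zeta_*$ and the effective rank $r$ by

$$\Phi(\zeta_*)^2=\operatorname{Tr}\mathbf R\,\operatorname{Tr}\mathbf Q,\qquad r=\min\left\{\frac{\operatorname{Tr}\mathbf R}{\|\mathbf R\|},\frac{\operatorname{Tr}\mathbf Q}{\|\mathbf Q\|}\right\}.$$

A general convex filter need not have a steady state, so we use

$$M_k=\limsup_{T\to\infty}\Big(\frac1T\sum_{t<T}E[\zeta_t^k]\Big)^{1/k},\qquad k=1,2.$$

Here $M_1$ is the long-run EMSE, and $3M_2^2$ is the long-run fourth moment of the a priori error $\mathbf x_t^T\mathbf v_t$. We always have $M_1\le M_2$. The two coincide under the common approximation that the a priori error is Gaussian.

**Theorem 3:** *Let Assumption 1 hold with $\mathbf Q\neq0$.*

*(i) Every convex filter has $M_2\ge(1-1/r)\zeta_*$.*

*(ii) If $\mathbf R=\mathbf I$, $\mathbf Q=\sigma_q^2\mathbf I$ and $p\ge p_0$, every convex filter has $M_1\ge(1-Cp^{-1/2})\zeta_*$.*

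*(iii) Let $\delta=\sqrt{(1+\ln\operatorname{cond}\mathbf R)/r}$ be smaller than a suitable absolute constant. The SA with $\mu=\sqrt{\operatorname{Tr}\mathbf Q/\operatorname{Tr}\mathbf R}$ satisfies*

$$\Phi(M_2)\le(1+C\delta)\sqrt{\pi/2}\;\Phi(\zeta_*), \tag{8}$$

*and consequently $M_1\le M_2\le(1+C\delta)\frac\pi2\zeta_*$.*

*Proof:* (i) We may assume that $r>1$ and $M_2<\infty$. Put $A=\operatorname{Tr}\mathbf R-\|\mathbf R\|$. The conditional second moment $N^2$ of $g_t(e_t)$ is finite almost surely, since the component $\mathbf x^\perp$ alone contributes at least $AN^2$ to the next squared deviation.

By (3), the conditional mean increment of $\|\mathbf v_t\|^2$ is at least

$$\operatorname{Tr}\mathbf Q-2\Phi(\zeta_t)N+AN^2\ge\operatorname{Tr}\mathbf Q-\Phi(\zeta_t)^2/A.$$

Since $M_2<\infty$ and $\mathbf R$ is positive definite, $\liminf_T E\|\mathbf v_T\|^2/T=0$. Averaging over time and using (P2) gives

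$$\Phi(M_2)^2\ge A\operatorname{Tr}\mathbf Q\ge(1-1/r)\Phi(\zeta_*)^2.$$

The claim follows from (P1).

(ii) We use a standard inverse-moment bound for the noncentral chi-square law. For $p>4$ and fixed $\mathbf u$,

$$E\|\mathbf u+\mathbf q\|^{-2}\le\frac1{\|\mathbf u\|^2+s},\qquad s=(p-4)\sigma_q^2. \tag{9}$$

To check it, let $\lambda=\|\mathbf u\|^2/\sigma_q^2$ and let $K$ be Poisson with mean $\lambda/2$. The left side is $B/\sigma_q^2$, where $B=E[(p-2+2K)^{-1}]$. The Poisson identity gives $\lambda B=E[2K/(p-4+2K)]\le1-(p-4)B$, which is (9).

Let $z_t=1/E[1/\zeta_t]$. Apply (7) to the adaptation step, followed by (9) and the concavity of $y/(1+sy)$. This yields

$$z_{t+1}\ge s+\frac{z_t}{1+c_p\Phi(z_t)^2/z_t}\ge s+z_t-c_p\Phi(z_t)^2.$$

The map on the right is nondecreasing, and its iterates converge to the unique $\bar z$ with $\Phi(\bar z)^2=s/c_p$. Hence $M_1\ge\bar z$. Since $s/c_p\ge(1-Cp^{-1/2})\Phi(\zeta_*)^2$, (P1) gives the claim.

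(iii) Appendix B proves (8). The last statement follows from (P1). $\square$

**Remark 4.2:** The step size in (iii) uses no information about the noise, while the competitor may know both the noise law and the current weight error. If $E[1/S]<\infty$, then $\Phi$ is asymptotically linear at zero. For a fixed noise law and slow variation, (8) then improves the factor to $\sqrt{\pi/2}$, or 0.98 dB. This extends the Gaussian LMS comparison of [8] to all convex filters, in the settings of Theorem 3.

## V. Comparison With the Fisher Information

In this section $S$ is bounded away from zero. Let $f$ be the noise density, $\psi=-f'/f$ its score, and $I=E[\psi^2(n)]<\infty$ its Fisher information. Since $\psi(e)=e\,E[S^{-2}\mid n=e]$, we have $h_G=E[g(n)\psi(n)]$ and thus $\Lambda(g)\le I$.

The fraction of this limit that $\mathcal C_a$ guarantees is

$$\mathcal E(a)=\inf_{S}\ \sup_{g\in\mathcal C_a}\frac{\Lambda(g)}I.$$

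The cost may be tuned to each noise law.

**Theorem 4:** *For $0\le a<1/2$,*

$$\frac{1-2a}{4-2a}\le\mathcal E(a)\le2.4\,(1-2a).$$

*For $a\ge1/2$, $\mathcal E(a)=0$.*

*Proof:* Let $a<1/2$ and $\theta=1-a$.

*Lower bound.* We use a Hardy average [11] of the score. Define the odd function $g$ by

$$g(e)=e^{-\theta}\int_0^e t^{\theta-1}\psi(t)\,dt,\qquad e>0. \tag{10}$$

Since $\psi\ge0$ on $(0,\infty)$, we have $g\in\mathcal C_a$. Also $\psi=\theta g+eg'$. Integration by parts and $f'\le0$ give, for every $L>0$,

$$\int_0^Lg\psi f=\big(\theta-\tfrac12\big)\int_0^Lg^2f+\tfrac12Lg(L)^2f(L)-\tfrac12\int_0^Le\,g^2f'\ \ge\ \big(\theta-\tfrac12\big)\int_0^Lg^2f.$$

The Cauchy–Schwarz inequality now shows that $h_U<\infty$. Letting $L\to\infty$ gives $h_G\ge(\theta-\frac12)h_U$.

The ratio $\psi(e)/e$ is nonincreasing for $e>0$, because its derivative with respect to $e^2$ is $-\frac12\operatorname{Var}(S^{-2}\mid n=e)$. Substituting $\psi(t)\ge t\psi(e)/e$ in (10) gives $g\ge\psi/(1+\theta)$ on $(0,\infty)$. Hence $h_G\ge I/(1+\theta)$. Multiplying the two bounds on $h_G$,

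$$\Lambda(g)\ge\frac{\theta-1/2}{1+\theta}\,I=\frac{1-2a}{4-2a}\,I.$$

*Upper bound.* Let $S=1$ with probability $\eta=L^{-5/4}$ and $S=L$ otherwise, and let $L\to\infty$. Pointwise, $Lf\to\phi(0)$ and $f'/\eta\to-e\phi(e)$. By Fatou's lemma,

$$\liminf\frac I{\eta^2L}\ge\frac2{\phi(0)}\int_0^\infty e^2\phi(e)^2\,de. \tag{11}$$

Take any $g\in\mathcal C_a$, normalized so that $h_U=1$. For $t\ge e>0$ we have $g(t)\ge g(e)(e/t)^\theta$. Keeping only the wide noise component in $h_U$ gives $g(e)^2\le L\,B_L(e)$, where

$$B_L(e)=\Big[2(1-\eta)\,e\int_1^\infty u^{-2\theta}\phi(eu/L)\,du\Big]^{-1}.$$

The wide component contributes at most $1/L$ to $h_G$, by the Cauchy–Schwarz inequality. Therefore

$$h_G\le2\eta\sqrt L\int_0^\infty\sqrt{B_L(e)}\,e\phi(e)\,de+\frac1L. \tag{12}$$

The function $B_L(e)$ decreases in $L$ to $(2\theta-1)/(2e\phi(0))$. Since $B_2(e)\le C\exp(e^2/2)/e$, dominated convergence applies in (12). Also $1/L=o(\eta\sqrt L)$. Combining (11) and (12),

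$$\limsup_{L\to\infty}\ \sup_{g\in\mathcal C_a}\frac{\Lambda(g)}I\le(2\theta-1)\frac{\big(\int_0^\infty\sqrt e\,\phi\big)^2}{\int_0^\infty e^2\phi^2}=(1-2a)\frac{2^{3/2}\Gamma(3/4)^2}{\sqrt\pi}.$$

The last constant is less than $2.4$.

Finally, for $a\ge1/2$ we have $\mathcal C_a\subset\mathcal C_b$ for every $b<1/2$. Letting $b\uparrow1/2$ gives $\mathcal E(a)=0$. $\square$

**Remark 5.1:** For $a=0$, (10) becomes

$$g(e)=\frac1e\ln\frac{f(0)}{f(e)}.$$

A cost that is convex in $\ln|e|$ can therefore always retain a quarter of the Fisher information, while convexity in $e$ can lose an unbounded factor. The example that exhibits this loss belongs to the Bernoulli–Gaussian model of [1], with impulse frequency tending to one.

## VI. Examples

The following examples are calculations rather than simulations.

*Scenario 1 (impulse-free environment):* Let $S=\sigma$. For the LMLS nonlinearity $e^3/(1+\alpha e^2)$, we have $\sigma^2\Lambda\to3/5$ as $\alpha\sigma^2\to0$. The LMS algorithm has $\sigma^2\Lambda=1$, which is the limit in Theorem 1.

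This scenario also shows that $\pi/2$ is asymptotically sharp in Section IV. Take $\mathbf R=\mathbf I$ and $\mathbf Q=\sigma_q^2\mathbf I$, and note that $\Phi(z)^2=z^2/(\sigma^2+z)$. For the LMS algorithm with deterministic steps, $z_t=E[\zeta_t]$ satisfies

$$z_{t+1}=z_t-2\mu_tz_t+\mu_t^2\big((p+2)z_t+p\sigma^2\big)+\operatorname{Tr}\mathbf Q.$$

The minimizing step gives $z_{t+1}\le z_t-\Phi(z_t)^2/(p+2)+\operatorname{Tr}\mathbf Q$.

- If $\mathbf Q=0$, the LMS algorithm reaches $\varepsilon$ within $\lceil(p+2)\tau(\varepsilon)\rceil$ steps. By the last part of Lemma 2 and the proof of Theorem 2(i), every SA needs at least $\tau(\varepsilon)/(\kappa^2c_p)$ steps.
- If $\mathbf Q\ne0$, the LMS algorithm has $M_1\le(1+2/p)\zeta_*$. The proof of Theorem 3(ii), with $\kappa^2c_p$ in place of $c_p$, gives $M_1\ge\Phi(M_1)^2\ge(\frac\pi2-o(1))\Phi(\zeta_*)^2$ for every SA.

In both cases the best SA loses a factor tending to $\pi/2$ as $p\to\infty$, where in the second case we also let $\sigma^2/\zeta_*\to0$.

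*Scenario 2 (impulsive environment):* Let $S=\sigma$ with probability $1-\nu$ and $S=\sigma_1>\sigma$ with probability $\nu$. Up to its step size, the LLAD nonlinearity is $g(e)=e/(1+\alpha|e|)$, so

$$h_G\ge(1-\nu)E\big[(1+\alpha\sigma|Z|)^{-2}\big],\qquad h_U\le\sigma^2+\nu/\alpha^2.$$

The SA has $\Lambda=\kappa^2(E[1/S])^2$, which tends to $\kappa^2/\sigma^2$ as $\nu\to0$. With $\alpha=\nu^{1/4}/\sigma$, the gain of the LLAD algorithm over the SA therefore tends to $\pi/2$, uniformly in $\sigma_1$. For rare impulses, a suitably tuned LLAD algorithm asymptotically exhausts the gain available to convex costs.

The value $\alpha=\sqrt{\nu/(1-\nu)}/\sigma$ recommended in [1] was derived for a fixed step size, and it behaves differently at equal local rate. Letting $\sigma_1\to\infty$ and then $\nu\to0$ gives $h_G\to1$ and $h_U\to2\sigma^2$. Its efficiency is then $\pi/4$ times that of the SA.

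## VII. Concluding Remarks

In Gaussian scale-mixture noise, the diminishing-return framework has two regimes. For $1/2<a\le2$, its small-step efficiency gain over $|e|^a$ is at most the sharp constant $K_a$, and its best member can be arbitrarily far from the Fisher information. For $a<1/2$, a tuned member is always within a constant factor of that limit. For convex costs, the constant $\pi/2$ also governs the exact transient and tracking behavior of long filters with independent white Gaussian data.

We have not proved the tracking lower bound for the EMSE $M_1$ with correlated data; there our result concerns $M_2$. The absolute constants in Section IV are not optimized, so the asymptotic comparisons say little about very short filters. Normalized updates, tapped-delay-line regressors and the exact value of $\mathcal E(a)$ are not treated.

## Appendix A: Proof of Lemma 2

We use (5) and put

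$$\rho=E\sqrt\beta=\Phi(\zeta)/\sqrt\zeta\le1,\qquad \gamma=g(e)/\sqrt\zeta.$$

The variable $X=\|\mathbf x^\perp\|^2$ is $\chi^2_{p-1}$ and independent of $(S,U,W)$. We have

$$\frac\zeta{\|\mathbf v-\mathbf xg(e)\|^2}=H(\gamma),\qquad H(y)=\frac1{(1-yZ)^2+y^2X}.$$

The function $H$ is unimodal, with $H(0)=1$ and maximum $1+Z^2/X$ at $y_*=Z/(Z^2+X)$.

*Step 1: clipping.* Let $G=p^{-7/8}$, let $\tilde\gamma$ be $\gamma$ clipped to $[-G,G]$, and put $N^2=E[\tilde\gamma^2]$. As a function of $e$, $\tilde\gamma$ is still in $\mathcal C_1$.

The inequality $H(\gamma)>H(\tilde\gamma)$ requires that $|\tilde\gamma|=G$ and that $\tilde\gamma$ lie between $0$ and $y_*$. In that case $H(\tilde\gamma)\ge1$ and $|Z|\ge GX$. Hence, in all cases,

$$H(\gamma)-H(\tilde\gamma)\le\frac{Z^2}X\cdot\frac{\tilde\gamma^2}{G^2}\Big(\frac Z{GX}\Big)^4=\frac{\tilde\gamma^2Z^6}{G^6X^5}.$$

*Step 2: expansion.* With $u=2\tilde\gamma Z-\tilde\gamma^2(Z^2+X)$, we have the identity $H(\tilde\gamma)=1+u+u^2H(\tilde\gamma)$. Its last term satisfies

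$$u^2H(\tilde\gamma)\le\tilde\gamma^2\big(8Z^2+2G^2(Z^2+X)^2\big)(1+Z^2/X).$$

For $p\ge12$ and integers $-5\le j\le2$, we have $E[X^j]\le Cp^j$. Also $G^2p^2=G^{-6}p^{-5}=p^{1/4}$. Averaging first over $X$ gives

$$E[H(\gamma)]\le1+2E[\tilde\gamma Z]-(p-1)N^2+Cp^{1/4}E[\tilde\gamma^2(1+Z^6)]. \tag{13}$$

*Step 3: a bound that is uniform in the noise.* We claim that

$$E[\tilde\gamma^2Z^6]\le C(N^2+G^2\rho^2). \tag{14}$$

Put $b=\sqrt\beta\,U$ and $\bar e=e/\sqrt\zeta=U/\sqrt\beta$. We have $Z^6\le32(b^6+W^6)$, and $W$ is independent of $e$. It therefore suffices to bound $E[\tilde\gamma^2b^6]$.

On the event $|\bar e|>1/\rho$, we have $|b|=U^2/|\bar e|\le\rho U^2$. This event contributes at most $CG^2\rho^6\le CG^2\rho^2$.

The map $t\mapsto P(|U|>t)$ is convex on $[0,\infty)$, and $E[\sqrt\beta/\rho]=1$. Jensen's inequality gives

$$P(|\bar e|>1/\rho)\ge P(|U|>1)>1/4.$$

Since $\tilde\gamma^2$ is nondecreasing in $|\bar e|$, it follows that $\tilde\gamma^2\le4N^2$ on the event $|\bar e|\le1/\rho$. This event contributes at most $4N^2E[U^6]$, which proves (14).

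*Step 4: optimization.* Lemma 1 gives $E[\tilde\gamma Z]\le\rho N$. For large $p$, (13) and (14) yield

$$E[H(\gamma)]\le1+2\rho N-(p-Cp^{1/4})N^2+Cp^{-3/2}\rho^2\le1+\frac{1+Cp^{-1/2}}p\,\rho^2.$$

Dividing by $\zeta$ gives (6). If $g$ is a multiple of the sign function, so is $\tilde\gamma$. Then $E[\tilde\gamma Z]=\kappa\rho N$, which gives the additional factor $\kappa^2$ after enlarging $C$. $\square$

## Appendix B: Proof of (8)

Rescale the regressor, the weights and the noise so that $\operatorname{Tr}\mathbf R=\operatorname{Tr}\mathbf Q=\mu=1$. Then $\Phi(\zeta_*)=1$ and $\|\mathbf R\|,\|\mathbf Q\|\le1/r$.

*Step 1: blocks.* Divide the eigenvalues of $\mathbf R$ into $B$ groups, with group $b$ contained in $[\lambda_b/(1+\delta),\lambda_b]$ and $\lambda_b\le1/r$. We can take $B\le1+2\delta^{-1}\ln\operatorname{cond}\mathbf R$, so that $B/r\le3\delta$. A subscript $b$ on a vector denotes projection onto the eigenspace of group $b$.

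Condition on $\mathbf v_t=\mathbf v$. Put $y_b=\|\mathbf v_b\|^2$, $\zeta_b=\mathbf v_b^T\mathbf R\mathbf v_b$ and $m=\Phi(\zeta)/\zeta$. Then

$$\sum_b\zeta_b=\zeta,\qquad \zeta_b\le\lambda_by_b\le(1+\delta)\zeta_b. \tag{15}$$

Let $\boldsymbol\xi=\mathbf q-\mathbf x\operatorname{sign}(e)$ and $s_b=E\|\boldsymbol\xi_b\|^2=E\|\mathbf q_b\|^2+E\|\mathbf x_b\|^2$. These constants satisfy $\sum_bs_b=2$. The increment of $y_b$ is $\Delta_b=2\mathbf v_b^T\boldsymbol\xi_b+\|\boldsymbol\xi_b\|^2$. By (4) and Gaussian moment bounds,

$$E[\Delta_b]=s_b-2\kappa m\zeta_b,\qquad (E|\Delta_b|^3)^{1/3}\le C\big(\sqrt{y_b/r}+s_b\big).$$

Put $\ell_b=s_b+C_0/r$ for a sufficiently large absolute constant $C_0$. Expanding the cube and using $(y/r)^{3/2}\le y^2/r+y/r^2$ gives

$$E[(y_b+\Delta_b)^3]-y_b^3\le3y_b^2(\ell_b-2\kappa m\zeta_b)+C(y_b\ell_b^2+\ell_b^3). \tag{16}$$

The sum $\ell=\sum_b\ell_b$ lies in $[2,2+C\delta]$.

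*Step 2: a Lyapunov function.* Let

$$V=\sum_b\frac{\lambda_b^2y_b^3}{\ell_b^2},\qquad P_j=\sum_b\frac{\zeta_b^j}{\ell_b^{j-1}}.$$

By (15) and (16), the conditional mean increment of $V$ satisfies

$$E[\Delta V]\le3(1+\delta)^2P_2-6\kappa mP_3+C(\zeta+1)/r.$$

The Cauchy–Schwarz inequality gives $P_3\ge P_2^2/\zeta$ and $\vartheta:=\ell P_2/\zeta^2\ge1$.

Define $z$ by $\Phi(z)=(1+\delta)^2\ell/(2\kappa)$, and note that $z\ge\Phi(z)^2\ge1$. Put

$$Y=\zeta/z,\qquad \omega(Y)=\Phi(zY)/\Phi(z),\qquad A=3(1+\delta)^2z^2/\ell.$$

Then

$$E[\Delta V]\le-A\,Y^2\vartheta(\vartheta\omega-1)+C(\zeta+1)/r. \tag{17}$$

*Step 3: a tangent bound.* Let $k=\omega'(1)/2$, which lies in $[1/4,1/2]$ by (P1). We claim that

$$Y^2\vartheta(\vartheta\omega-1)\ge k(Y^2-1). \tag{18}$$

If $\omega\ge1/2$, the left side is nondecreasing in $\vartheta\ge1$, so it is at least $Y^2(\omega-1)$. By (P3), this is a convex function of $Y^2$. The right side of (18) is its tangent at $Y^2=1$.

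If $\omega<1/2$, (P1) gives $Y\le\omega<1/2$. The left side is then at least $-Y^2/(4\omega)\ge-1/8$, while the right side is at most $-3/16$. This proves (18).

*Step 4: averaging.* We have $\zeta+1\le2z^2(Y^2+1)$ and $Ak\ge z^2/C$. Thus (17) and (18) give

$$E[\Delta V]\le-Ak\Big[Y^2-1-\frac Cr(Y^2+1)\Big].$$

By (16), this also holds at $\mathbf v=0$. All moments of the SA iterates are finite at finite times, and $V\ge0$. Summing over time therefore gives $M_2^2/z^2\le(1+C/r)/(1-C/r)$, where $1/r\le\delta^2$ is small. By (P1),

$$\Phi(M_2)\le(1+C/r)\Phi(z)\le(1+C\delta)/\kappa,$$

which is (8). $\square$
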